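\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,geometry}
\numberwithin{equation}{section}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\tbx}{\widetilde{\bm{x}}}
\newcommand{\tbp}{\widetilde{\bm{p}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{A short proof of the energy error estimates for random batch Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Li, Liu and Peng that random batches with time step $\Delta t$ perturb the Hamiltonian by $\cO(\sqrt{\Delta t})$ in the strong sense and by $\cO(\Delta t)$ in the weak sense. The energy gained in one step is exactly the increment of a random potential with mean zero. Replacing the endpoint of each step by that of a free flight turns the sum of these increments into a martingale, at a cost of $\cO(\Delta t)$ on every trajectory. Both estimates follow directly, with explicit constants and the original dependence on the evolution time. The argument does not need the Hessian bound, the fourth moment or the step size restriction assumed in the original theorem. An explicit example shows that both estimates are sharp.
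\end{abstract}

\section{Introduction}\label{sec:intro}

Sampling from a Gibbs distribution is a basic task in statistical physics and Bayesian inference, and Hamiltonian Monte Carlo (HMC) \cite{duane,neal} is one of the standard tools for it. When the potential is a sum over $N$ particles or observations, every force evaluation costs at least $N$ operations. Random mini-batches \cite{robbins,chen,jll} lower this cost by keeping only a few terms, chosen afresh at each time step. The price is that the dynamics no longer conserves the Hamiltonian.

Li, Liu and Peng \cite{llp} quantified this loss for their splitting Hamiltonian Monte Carlo method with random batch (RB-SHMC). Their main theorem \cite[Theorem 3.1]{llp} bounds the error $\Delta H$ of the Hamiltonian at time $T$ by $C\sqrt{T(1+T^2)\Delta t}$ in $L^2$, and by $C_\varphi T(1+T^2)\Delta t$ against a test function $\varphi$. Their proof, the only one we know of, begins with a lemma on the fourth moment of the momentum. It then splits the time derivative of $\bbE|\Delta H|^2$ into two terms. One is handled by differentiating the force error along the trajectory, which requires a Hessian bound, and the other by H\"older's inequality. This leads to a nonlinear differential inequality, which is closed by assuming $T(1+T^2)\Delta t\ll1$. The weak estimate comes from a further expansion in time.

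In this paper, we work with the error of the \emph{potential} in place of the error of the force. The energy balance can then be integrated exactly over each step, and only the endpoint of the step remains to be approximated. This has the following advantages:
\begin{enumerate}[(a)]
\item There is no differential inequality and no auxiliary lemma. The only probabilistic tool is the orthogonality of martingale differences.
\item A single decomposition $\Delta H=M+R$ gives the strong estimate by the triangle inequality and the weak estimate by Taylor's formula.
\item Fewer hypotheses are used. Bounded forces and a second moment of the initial momentum suffice, for every $T$ and $\Delta t$.
\end{enumerate}

Several ingredients are known. Betancourt \cite{betancourt} and Franzese et al.\ \cite{franzese} treat mini-batch dynamics as a composition of the flows of the batch systems, which they study by operator expansions. Liang, Xu and Zhao \cite{lxz} use the batch Hamiltonian as an unbiased estimator of the energy. They also explain the energy drift by an expansion into uncorrelated terms, for which they refer to \cite{toxvaerd}. Splitting an error into a martingale and a small bias is standard in stochastic numerics \cite{milstein}. Finally, moving the argument of a random Lipschitz function to a nearby point that is independent of it is a familiar device in stochastic optimization, for instance in Bertsekas' analysis of incremental proximal methods \cite{bertsekas}. Our contribution is to apply this device to the exact energy balance, with the free flight as the nearby point.

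Section \ref{sec:setting} describes the two dynamics. Section \ref{sec:error} contains the theorem and its entire proof. Section \ref{sec:example} and the appendix are concerned only with sharpness.

\section{The Hamiltonian system and its random batch variant}\label{sec:setting}

In this section, we recall the setting of \cite[Section 3.2]{llp}. Let $m>0$, let $\cJ$ be an index set of size $N_J$, and let $V_1$ and $\psi_j$, $j\in\cJ$, be given functions on $\bbR^d$. In applications, $j$ labels an observation, or a particle that stays fixed during the current iteration. The Hamiltonian
\begin{gather}
H(\bm x,\bm p)=\frac{|\bm p|^2}{2m}+V_1(\bm x)-\frac1{N_J}\sum_{j\in\cJ}\psi_j(\bm x)
\end{gather}
is conserved by the full system
\begin{gather}\label{eq:full}
\dot{\bm x}=\frac{\bm p}{m},\qquad
\dot{\bm p}=-\nabla V_1(\bm x)+\frac1{N_J}\sum_{j\in\cJ}\nabla\psi_j(\bm x).
\end{gather}

Given an integer $L\ge1$ and $\Delta t>0$, put $t_\ell=\ell\Delta t$ and $T=L\Delta t$. Let $\xi_1,\dots,\xi_L$ be uniformly distributed subsets of $\cJ$ of size $s$, independent of each other and of the initial value $(X^0,P^0)$. The random batch trajectory is continuous and solves
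\begin{gather}\label{eq:batch}
\dot{\tbx}=\frac{\tbp}{m},\qquad
\dot{\tbp}=-\nabla V_1(\tbx)+\frac1s\sum_{j\in\xi_\ell}\nabla\psi_j(\tbx),
\qquad t_{\ell-1}<t<t_\ell.
\end{gather}
Both systems start from $(X^0,P^0)$. We write
\[
(X^\ell,P^\ell):=(\tbx(t_\ell),\tbp(t_\ell)),\qquad
\cF_\ell:=\sigma(X^0,P^0,\xi_1,\dots,\xi_\ell).
\]
As in \cite{llp}, the trajectory does not anticipate future batches, that is, $(X^\ell,P^\ell)$ is $\cF_\ell$-measurable. This is automatic when solutions are unique, and otherwise it is part of what is meant by a solution.

Let $\|\cdot\|=(\bbE|\cdot|^2)^{1/2}$ and $H^0:=H(X^0,P^0)$. The quantity to be estimated is
\begin{gather}
\Delta H:=H(\tbx(T),\tbp(T))-H(\bm x(T),\bm p(T))=H(X^L,P^L)-H^0.
\end{gather}
Here, as in \cite{llp}, it measures the effect of the batches alone: the system \eqref{eq:batch} is not discretized.

\section{Error estimates of the Hamiltonian}\label{sec:error}

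In this section, we prove the strong and the weak estimate. All that we ask of the potentials is that the forces be bounded.

\begin{assumption}\label{as:force}
The functions $V_1$ and $\psi_j$, $j\in\cJ$, are $C^1$, and there are constants $K$ and $B$ such that
\[
\|\nabla\psi_j\|_\infty\le K\quad\text{for all } j\in\cJ,\qquad \|\nabla V_1\|_\infty+K\le B.
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:force} hold and let $\|P^0\|<\infty$. Then, for all $L\ge1$ and $\Delta t>0$,
\begin{gather}\label{eq:strong}
\big\|H(\tbx(T),\tbp(T))-H(\bm x(T),\bm p(T))\big\|\le C\sqrt{T(1+T^2)\Delta t},
\end{gather}
and, for every $\varphi\in C^2(\bbR)$ with $\varphi'$ and $\varphi''$ bounded,
\begin{gather}\label{eq:weak}
\big|\bbE\big[\varphi\big(H(\tbx(T),\tbp(T))\big)-\varphi\big(H(\bm x(T),\bm p(T))\big)\big]\big|\le C_\varphi T(1+T^2)\Delta t.
\end{gather}
One may take
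\[
C=\frac Km\sqrt{4\|P^0\|^2+9B^2},\qquad
C_\varphi=\frac{KB}{m}\|\varphi'\|_\infty+\frac{2K^2}{m^2}\big(\|P^0\|^2+B^2\big)\|\varphi''\|_\infty.
\]
\end{theorem}

\begin{remark}
The constants do not depend on $T$, $\Delta t$, $N_J$ or $s$. Thus Theorem \ref{thm:main} contains \cite[Theorem 3.1]{llp}, where it is assumed in addition that $\psi_j\in C^2$ with bounded Hessian, $\bbE|P^0|^4<\infty$, $T(1+T^2)\Delta t\ll1$ and $\varphi\in C_b^\infty$.
\end{remark}

The proof uses two objects. The first is the error of the potential in the $\ell^{th}$ step,
\begin{gather}
g_\ell(\bm y):=\frac1s\sum_{j\in\xi_\ell}\psi_j(\bm y)-\frac1{N_J}\sum_{j\in\cJ}\psi_j(\bm y).
\end{gather}
This random function is $2K$-Lipschitz and independent of $\cF_{\ell-1}$. Each $j$ lies in $\xi_\ell$ with probability $s/N_J$, so $\bbE g_\ell(\bm y)=0$ for every fixed $\bm y$.

The second is the endpoint of the free flight,
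\begin{gather}
Y^\ell:=X^{\ell-1}+\frac{\Delta t}{m}P^{\ell-1},
\end{gather}
which is known before $\xi_\ell$ is drawn. Integrating the bound $|\dot{\tbp}|\le B$, once over $[0,t_{\ell-1}]$ and twice over $[t_{\ell-1},t_\ell]$, gives respectively
\begin{gather}\label{eq:flight}
|Y^\ell-X^{\ell-1}|\le\frac{|P^0|+BT}{m}\,\Delta t,\qquad
|X^\ell-Y^\ell|\le\frac{B}{2m}\,\Delta t^2.
\end{gather}

\begin{proof}[Proof of Theorem \ref{thm:main}]
On $(t_{\ell-1},t_\ell)$, the chain rule and \eqref{eq:batch} give
\[
\frac{d}{dt}H(\tbx,\tbp)=\nabla g_\ell(\tbx)\cdot\frac{\tbp}{m}=\frac{d}{dt}g_\ell(\tbx).
\]
Hence the $\ell^{th}$ step changes $H$ by exactly $g_\ell(X^\ell)-g_\ell(X^{\ell-1})$. Summing over $\ell$ and inserting $g_\ell(Y^\ell)$, we obtain
\begin{gather}\label{eq:split}
\Delta H=\sum_{\ell=1}^L\big[g_\ell(Y^\ell)-g_\ell(X^{\ell-1})\big]
+\sum_{\ell=1}^L\big[g_\ell(X^\ell)-g_\ell(Y^\ell)\big]=:M+R.
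\end{gather}

\textbf{Step 1} --- Bounds on $M$ and $R$:

Let $D_\ell$ be the $\ell^{th}$ term of $M$. By \eqref{eq:flight}, $\|D_\ell\|\le 2K(\|P^0\|+BT)\Delta t/m$. The points $X^{\ell-1}$ and $Y^\ell$ are $\cF_{\ell-1}$-measurable, while $g_\ell$ has mean zero and is independent of $\cF_{\ell-1}$. Therefore $\bbE[D_\ell\mid\cF_{\ell-1}]=0$. Since $D_\ell$ is $\cF_\ell$-measurable, the $D_\ell$ are orthogonal in $L^2$, and $\bbE[M\mid\cF_0]=0$. Each term of $R$ is at most $KB\Delta t^2/m$ in absolute value, again by \eqref{eq:flight}. As $L\Delta t=T$, it follows that
\begin{gather}\label{eq:MR}
\|M\|\le\frac{2K}{m}\big(\|P^0\|+BT\big)\sqrt{T\Delta t},\qquad
|R|\le\frac{KB}{m}\,T\Delta t.
\end{gather}

\textbf{Step 2} --- The strong and the weak error:

Since $\Delta t\le T$, we have $T\Delta t\le T\sqrt{T\Delta t}$, and the triangle inequality gives
\[
\|\Delta H\|\le\frac Km\big(2\|P^0\|+3BT\big)\sqrt{T\Delta t}.
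\]
Next, by Taylor's formula,
\[
\big|\varphi(H^0+M+R)-\varphi(H^0)-\varphi'(H^0)M\big|\le\|\varphi'\|_\infty|R|+\tfrac12\|\varphi''\|_\infty M^2.
\]
The term $\varphi'(H^0)M$ has mean zero, because $\varphi'(H^0)$ is bounded and $\cF_0$-measurable. So \eqref{eq:MR} yields
\[
\big|\bbE\big[\varphi(H^0+\Delta H)-\varphi(H^0)\big]\big|
\le\Big(\frac{KB}{m}\|\varphi'\|_\infty+\frac{2K^2}{m^2}\big(\|P^0\|+BT\big)^2\|\varphi''\|_\infty\Big)T\Delta t.
\]
With $(a+bT)^2\le(a^2+b^2)(1+T^2)$, these two bounds become \eqref{eq:strong} and \eqref{eq:weak}.
\end{proof}

\section{An explicit example}\label{sec:example}

In this section, we check that the short argument loses only constant factors, both in $\Delta t$ and in $T$. Write $\delta:=T(1+T^2)\Delta t$ and take
\[
d=m=s=1,\quad \cJ=\{-1,1\},\quad \psi_j(x)=jx,\quad V_1(x)=-x,\quad (X^0,P^0)=(0,1).
\]
These data also satisfy the smoothness and moment hypotheses of \cite{llp}. We have $\xi_\ell=\{\varepsilon_\ell\}$ with independent uniform signs $\varepsilon_\ell$. In the $\ell^{th}$ step the force is $1+\varepsilon_\ell$, and $g_\ell(y)=\varepsilon_\ell y$. Hence \eqref{eq:split} reads
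\begin{gather}\label{eq:example}
\Delta H=S_L+\frac{T\Delta t}{2},\qquad
S_k:=\sum_{\ell=1}^k\varepsilon_\ell a_\ell,\qquad
a_\ell:=\Big(P^{\ell-1}+\frac{\Delta t}{2}\Big)\Delta t.
\end{gather}
Each $a_\ell$ is $\cF_{\ell-1}$-measurable, so $S_L$ has mean zero and orthogonal terms. From $\bbE P^{\ell-1}=1+t_{\ell-1}$ we get $\sum_\ell\bbE a_\ell=T+T^2/2$. By the Cauchy--Schwarz inequality,
\begin{gather}\label{eq:lower}
\|\Delta H\|^2\ge\sum_{\ell=1}^L\bbE a_\ell^2\ge\frac1L\Big(T+\frac{T^2}{2}\Big)^2
=T\Big(1+\frac T2\Big)^2\Delta t\ge\frac\delta4.
\end{gather}
This shows that \eqref{eq:strong} is sharp. For the weak error we use one more moment, computed in Appendix \ref{app}.

\begin{lemma}\label{lem:four}
In this example, $\bbE|\Delta H|^4\le608\,\delta^2$ whenever $\delta\le1$.
\end{lemma}

Choose $\varphi(z)=\cos(z-\tfrac12)$ and note that $H^0=\tfrac12$. The inequality $1-\cos u\ge u^2/2-u^4/24$, together with \eqref{eq:lower} and Lemma \ref{lem:four}, gives
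\[
\big|\bbE\big[\varphi(H^0+\Delta H)-\varphi(H^0)\big]\big|\ge\frac\delta8-26\,\delta^2\ge\frac{\delta}{16}
\qquad\text{for }\delta\le\frac1{416}.
\]
Thus \eqref{eq:weak} is sharp throughout the regime $\delta\ll1$ considered in \cite{llp}.

\appendix
\section{Proof of Lemma \ref{lem:four}}\label{app}

\begin{proof}
The force lies in $[0,2]$, so $0<a_\ell\le b:=(1+2T)\Delta t$ and $\bbE S_{\ell-1}^2\le(\ell-1)b^2$. Odd powers of $\varepsilon_\ell$ have conditional mean zero, whence
\[
\bbE S_\ell^4-\bbE S_{\ell-1}^4=6\,\bbE\big[S_{\ell-1}^2a_\ell^2\big]+\bbE a_\ell^4\le(6\ell-5)b^4.
\]
Summing over $\ell$ and using $Lb^2\le5\delta$, we find $\bbE S_L^4\le3L^2b^4\le75\,\delta^2$. For $\delta\le1$ we also have $(T\Delta t/2)^4\le\delta^2$. The claim now follows from \eqref{eq:example} and $(u+v)^4\le8(u^4+v^4)$.
\end{proof}

\end{document}
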